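\documentclass[11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\A}{\mathcal{A}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\Rs}{\mathcal{R}^{\mathrm{sto}}_T}
\newcommand{\Ro}{\mathcal{R}^{\mathrm{obl}}_T}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Oblivious Adversaries Are Polynomially Stronger than\\ I.I.D.\ Losses in Combinatorial Semi-Bandit Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

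\begin{abstract}
This paper compares the stochastic and adversarial minimax regrets of combinatorial semi-bandits on the same action set. The optimality of policies such as Follow-the-Perturbed-Leader is certified by lower bounds with i.i.d.\ losses, and for multi-armed bandits and $m$-sets with $m\le d/2$ the two regrets have the same order. We show that in general they differ by a polynomial factor, even when the adversary is oblivious. For every $\epsilon>0$ we construct size-invariant action sets with $d/m=d^{1/11}$ on which, for all $T\ge d$, the stochastic minimax regret is at most $(d/m)^{\epsilon}m\sqrt T$, while an oblivious adversary forces $\Omega((d/m)^{1/4}m\sqrt T)$. Furthermore, if the action set may depend on the horizon, the two extremes occur together up to logarithmic factors: the stochastic regret has the full-information order $m\sqrt T$, and the oblivious regret has the worst-case order $\sqrt{mdT}$.
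\end{abstract}

\section{Introduction}

In a combinatorial semi-bandit, a learner repeatedly chooses $m$ of $d$ base-arms subject to a constraint $\A\subset\{0,1\}^d$. It observes the losses of the chosen base-arms and pays their sum. Two models of the losses are standard. In the stochastic setting the loss vectors are i.i.d.\ over time, and in the adversarial setting they are arbitrary.

In the adversarial setting, regret $O(\sqrt{mdT})$ is achievable on every action set \citep{audibert2014}. \citet{chen2025} proved this bound for Follow-the-Perturbed-Leader (FTPL) on $m$-sets. Best-of-Both-Worlds guarantees for FTPL followed, first for $m$-sets \citep{chen2026a} and then for matroids \citep{chen2026b}. The bound is called optimal because of matching lower bounds for particular action sets \citep{audibert2014,lattimore2018}.

These lower bounds, like the classical one for multi-armed bandits \citep{auer2002}, use i.i.d.\ losses. On those action sets the adversary therefore gains only a constant factor by varying the losses over time, and the stochastic setting is easier only through its gap-dependent bounds. This raises a basic question: \emph{on a given action set, are the worst i.i.d.\ losses always about as hard as the worst fixed loss sequence?} A positive answer would reduce the optimality of adversarial policies to a stationary statistical problem.

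\paragraph{Contributions of This Paper}
We answer the question in the negative. First, we construct action sets on which an oblivious adversary forces $(d/m)^{1/4-\epsilon}$ times the stochastic minimax regret. The separation holds for every $T\ge d$, so it persists as $T\to\infty$. The stochastic upper bound allows arbitrary means and arbitrary correlation between base-arms. Second, we show that at a prescribed horizon the ratio can reach $\sqrt{d/m}$ up to logarithmic factors. Consequently, no argument based on i.i.d.\ losses can determine the adversarial minimax regret of general action sets, even up to subpolynomial factors.

\subsection{Related Work}

\citet{zimmert2019} give an adversarial upper bound that depends on the action set, and point out how little is known about optimality for individual action sets. With full information and normalized losses, \citet{fan2025} show that Hedge is nearly optimal on every action set. \citet{foster2022} relate adversarial regret to a stochastic complexity measure of the convexified model class. Their upper bound carries a factor depending on $\log|\A|$, which is polynomial in $d$ in our examples. \citet{bacchiocchi2026} show that adaptive adversaries force an extra logarithmic factor in high-probability bandit regret. We are not aware of an earlier polynomial separation between i.i.d.\ and oblivious losses in semi-bandits.

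We use several known techniques. These are successive elimination \citep{evendar2006}, its accept--reject version \citep{bubeck2013}, confidence levels that loosen over time \citep{auer2010}, and moment matching \citep{lepski1999,cai2011}. The idea that an optimal value can be estimated from a small sample of a large problem appears in \citet{kearns2002} and \citet{kong2020}.

\section{Problem Setup}

An action set $\A\subset\{0,1\}^d$ is \emph{size-invariant} if $\|a\|_1=m$ for all $a\in\A$. It need not contain all such vectors. We identify actions with sets of base-arms. In round $t\in[T]$ the learner plays $a_t\in\A$, incurs $\ip{\ell_t}{a_t}$ with $\ell_t\in[0,1]^d$, and observes $\ell_{t,i}$ for $i\in a_t$. The pseudo-regret is
\[
\mathcal R(T)=\E\sum_{t=1}^T\ip{\ell_t}{a_t}-\min_{a\in\A}\E\sum_{t=1}^T\ip{\ell_t}{a}.
\]
Let $\Rs(\A)$ be its minimax value when the $\ell_t$ are i.i.d.\ from an unknown distribution on $[0,1]^d$. Let $\Ro(\A)$ be its minimax value over deterministic loss sequences. Policies know $\A$ and $T$. By averaging, any random loss sequence drawn before the game gives a lower bound on $\Ro(\A)$. Hence
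\[
\Rs(\A)\le\Ro(\A)=O(\sqrt{mdT}).
\]
In the stochastic setting we write $\mu=\E\ell_t$, and the \emph{gap} of $a$ is $\ip{\mu}{a}-\min_{a'\in\A}\ip{\mu}{a'}$.

Table~\ref{tab} lists the parameters of our main construction. The notation $\tO(\cdot)$ hides factors $C(\log g)^C$, where $C$ depends only on $h$. It never hides a dependence on $T$.

\begin{table}[h]
\centering
\caption{Notation}\label{tab}
\begin{tabular}{ll}
\toprule
\textbf{Symbol}&\textbf{Meaning}\\
\midrule
$h$&Height of a tree, a fixed even integer\\
$g$&An integer, sufficiently large in terms of $h$\\
$B=g^7$&Number of children selected at a node, out of $gB$\\
$K=g^h$&Number of labels\\
$s=B^h=K^7$&Size of an action of one tree\\
$n=K^{1/2}$, $q=K^{5/2}$&Number of blocks, number of trees per block\\
$m=nqs=K^{10}$, $d=Km$&Size of an action, number of base-arms\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Selection Trees}

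Let $\N_0$ have one base-arm and one action, which contains it. To form $\N_l$, take $gB$ disjoint copies of $\N_{l-1}$, called \emph{children} and indexed by $[B]\times[g]$. An action of $\N_l$ selects any $B$ children and one action in each of them. Thus $\N_h$ has $Ks$ base-arms and its actions have size $s$.

For a \emph{label} $k\in[g]^h$, the \emph{strand} with label $k$ is the action that selects the children $[B]\times\{k(l)\}$ at every node of height $l$ that it visits. The $K$ strands partition the base-arms of $\N_h$, so every base-arm has a label.

\subsection{The Locked Action Set}

Take $nq$ disjoint copies of $\N_h$, arranged in $n$ \emph{blocks} of $q$ trees, and choose one action in each tree. A block is \emph{pure} if its $q$ actions are strands with a common label. It is \emph{near-pure} if it arises from a pure block by replacing exactly one strand with a strand of another label. The \emph{exit} is the index of the first block that is not pure, or $n+1$ if all are pure.

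The \emph{locked action set} $\A_{g,h}$ consists of the choices in which either all blocks are pure or the exit block is near-pure. Blocks after the exit are unrestricted. Linear optimization over $\A_{g,h}$ takes polynomial time, by dynamic programming in each tree and enumeration of the exit.

\section{Regret Bounds}

\subsection{Main Results}

\begin{theorem}\label{thm:main}
For every even $h\ge2$ and all sufficiently large $g$, the size-invariant action set $\A=\A_{g,h}$ has $d/m=d^{1/11}$ and satisfies, for all $T\ge d$,
\[
\Rs(\A)\le\Big(\frac dm\Big)^{2/h}m\sqrt T
\qquad\text{and}\qquad
\Ro(\A)\ge\frac1{120}\Big(\frac dm\Big)^{1/4}m\sqrt T .
\]
\end{theorem}

A different construction, given in Section~\ref{sec:extreme}, yields a larger ratio at a prescribed horizon.

\begin{theorem}\label{thm:extreme}
For every sufficiently large integer $K$ and every $T\ge K^5$, there is a size-invariant action set $\A$ with $d/m=\Theta(K)$ and $d\le T^5$ such that
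\[
\Rs(\A)=O\big(m\sqrt{T\log T}\big)
\qquad\text{and}\qquad
\Ro(\A)=\Omega\big(\sqrt{mdT}/\log T\big).
\]
The implied constants are absolute.
\end{theorem}

\begin{remark}
The lower bound in Theorem~\ref{thm:extreme} is within a logarithmic factor of the upper bound valid for all action sets. Its action set depends on $T$, however, and has $d>T$. We do not know whether the exponent $1/4$ in Theorem~\ref{thm:main} can be improved. The theorems concern statistical difficulty, and we make no claim about the running time of the policies.
\end{remark}

\subsection{Decomposition of the Proof}

Since $g^2=(d/m)^{2/h}$, Theorem~\ref{thm:main} follows from the next two lemmas. They are proved in Sections~\ref{sec:policy} and~\ref{sec:lower}.

\begin{lemma}\label{lem:sto}
For all $T\ge d$, we have $\Rs(\A_{g,h})=\tO(g^{3/2}m\sqrt T)$.
\end{lemma}

\begin{lemma}\label{lem:adv}
For all $T\ge d$, we have $\Ro(\A_{g,h})\ge K^{1/4}m\sqrt T/120$.
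\end{lemma}

The idea is as follows. If the losses force the first $j-1$ blocks to be pure, then block $j$ is essentially a $K$-armed bandit. An adversary can present these $n$ bandits one after another. Stationary losses cannot present them all at once. As soon as two labels of a block are nearly tied, replacing one strand is almost free, and this unlocks all later blocks. Unlocked trees are easy to learn.

\section{Learning under I.I.D.\ Losses}

\subsection{General Tools for Analysis}

Given a budget of $T$ rounds, our procedures work in phases $p=0,1,\dots$ with
\[
t_p=2^p\le T,\qquad R_p=\lceil\log_2(dT/t_p)\rceil .
\]
Phase $p$ repeats an estimation $R_p$ times on fresh rounds and takes medians. Summing geometric series gives
\begin{equation}\label{eq:sum}
\sum_{p:\,t_p\le\tau}R_pt_p^{\gamma}=\tO(\tau^\gamma)
\qquad\text{for }\gamma\in\{1/2,1\}\text{ and }T/d\le\tau\le T.
\end{equation}
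A phase \emph{fails} if one of its estimates lies outside the prescribed confidence radius. Let $Z=t_p^{-1/2}$ if $p$ is the first failed phase, and let $Z=0$ if none fails. If each phase $p$ fails with probability at most $\kappa t_p/T$, then
\begin{equation}\label{eq:Z}
\E Z\le\frac\kappa T\sum_{p:\,t_p\le T}\sqrt{t_p}\le\frac{4\kappa}{\sqrt T}.
\end{equation}
Charging all errors to the first failure keeps our bounds free of $\log T$.

\subsection{Important Lemmas}

Let $E$ be a finite set with unknown values $w:E\to\mathbb R$ satisfying $\max w-\min w\le W$. Suppose that for every nonempty $E'\subset E$ and every $t\ge1$ there is a \emph{probe} that uses fresh rounds and returns $\hat w$ with
\[
\E\max_{e\in E'}|\hat w(e)-w(e)|\le W/\sqrt t .
\]
The \emph{race} starts with all of $E$. In phase $p$ it runs $R_p$ probes with $t=t_p$ on the survivors. It then discards every element whose median estimate exceeds the smallest one by more than $32W/\sqrt{t_p}$.

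\begin{lemma}\label{lem:race}
There is a random variable $Z\ge0$ with $\E Z\le4/(d\sqrt T)$ such that, after phases $0,\dots,p-1$, every survivor $e$ satisfies
\[
w(e)-\min w\le91W\big(t_p^{-1/2}+Z\big),
\]
and some survivor satisfies $w(e)-\min w\le91WZ$.
\end{lemma}

\begin{proof}
Use the confidence radius $16W/\sqrt{t_p}$. By Lemma~\ref{lem:median}, phase $p$ fails with probability at most $2^{-R_p}\le t_p/(dT)$, so \eqref{eq:Z} bounds $\E Z$. Suppose that no phase before $p$ fails. Then a minimizer survives, and all survivors are within $64W/\sqrt{t_{p-1}}\le91W/\sqrt{t_p}$ of the minimum. The last bound also holds for $p=0$. If an earlier phase fails, apply this bound at the start of the first failed phase and note that the set of survivors only shrinks.
\end{proof}

For $\N_l$, divide all losses by the action size $B^l$, and let $v\in[0,1]$ be the resulting optimal mean loss. A \emph{$(\rho,\eta)$-solver} takes any budget $t\ge1$, plays $t$ rounds and returns an estimate $\hat v$. Under every i.i.d.\ distribution, its normalized pseudo-regret must be at most $\rho\sqrt t$, and it must satisfy $\E|\hat v-v|\le\eta/\sqrt t$.

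\begin{lemma}\label{lem:solver}
Let $l\le h$ and $\rho,\eta\ge1$. If $\N_{l-1}$ has a $(\rho,\eta)$-solver, then $\N_l$ has a $\big(\tO(\rho+g^{3/2}\eta),\,\tO(\eta)\big)$-solver. Consequently, $\N_h$ has a $\big(\tO(g^{3/2}),\,\tO(1)\big)$-solver.
\end{lemma}

The proof is given in Section~\ref{sec:trees}. The factor $g^{3/2}$ multiplies only $\eta$, so it does not compound over the levels.

\section{A Policy for the Stochastic Setting}\label{sec:policy}

This section proves Lemma~\ref{lem:sto}. Put $\varepsilon=m/\sqrt T$. The policy has three steps and is cut off after $T$ rounds. Gaps are nonnegative, so the cutoff can only decrease the pseudo-regret.

\paragraph{Step 1: Coarse Elimination}
We race $E=\A_{g,h}$ with $w(a)=\ip\mu a$ and $W=d$. To probe $E'$, let $U$ be the union of its actions, and let $x\in\operatorname{conv}E'$ maximize $\sum_{i\in U}\log x_i$. First-order optimality gives $\sum_{i\in a}1/x_i\le d$ for all $a\in E'$. Play $t$ independent actions from $E'$ with mean $x$, and let $\hat\mu_i$ be the average importance-weighted loss of $i\in U$. This estimate is unbiased with variance at most $1/(tx_i)$. By the Cauchy--Schwarz inequality,
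\[
\E\max_{a\in E'}|\ip{\hat\mu-\mu}{a}|
\le\sqrt d\;\E\Big(\sum_{i\in U}x_i(\hat\mu_i-\mu_i)^2\Big)^{1/2}\le\frac d{\sqrt t}.
\]
Run the phases with $t_p\le T/K^2$, and let $\C$ be the final set of survivors. By Lemma~\ref{lem:race} and \eqref{eq:sum}, this step has regret $\tO(d\sqrt T/K)=\tO(m\sqrt T)$, and
\begin{equation}\label{eq:C}
\E\max_{a\in\C}\operatorname{gap}(a)=O(K^2\varepsilon),
\qquad
\E\min_{a\in\C}\operatorname{gap}(a)=O(\varepsilon).
\end{equation}

\paragraph{Step 2: Measuring Strands}
Let $c(j,u,k)\in[0,s]$ be the mean loss of strand $k$ in tree $u$ of block $j$. There are $nqK=K^4$ such strands. For each strand contained in some action of $\C$, play that action $\lceil10T\ln d/K^6\rceil$ times, and let $\hat c(j,u,k)$ be the empirical mean. Set $\hat c=\infty$ for the other strands. This takes $\tO(T/K^2)$ rounds, so its regret is $\tO(m\sqrt T)$ by \eqref{eq:C}.

Let $\xi$ be the largest error $|\hat c-c|$ among the measured strands. Since $s^2/\varepsilon^2=T/K^6$, Hoeffding's inequality gives $\sP(\xi>x\varepsilon)\le2K^4d^{-20x^2}$. Therefore
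\begin{equation}\label{eq:xi}
\E\big[\xi\,\ind\{\xi>\varepsilon/2\}\big]\le\varepsilon/d,\qquad\E\xi\le\varepsilon .
\end{equation}

Call block $j$ \emph{clear} if it has a label $k_j$ whose $q$ strands were all measured and
\[
\hat c(j,u,k)>\hat c(j,u,k_j)+\varepsilon\qquad\text{for all }u\in[q]\text{ and }k\ne k_j .
\]
Let $J^*$ be the first block that is not clear, or $n+1$ if all are clear. For $J\le J^*$ we define a family $\F_J\subset\A_{g,h}$. In it, each block $j<J$ is pure with label $k_j$, and the blocks after $J$ are unrestricted. Block $J$ is specified as follows.
\begin{itemize}
\item If $J<J^*$, start from the pure block with label $k_J$ and make the single replacement that increases $\hat c$ least. Denote the inserted strand by $\sigma_J$. If every replacement has infinite cost, omit $\F_J$.
\item If $J=J^*\le n$, allow every near-pure block.
\end{itemize}

\begin{lemma}\label{lem:cand}
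For every $a^\circ\in\C$, some $a\in\bigcup_J\F_J$ satisfies
\[
\ip\mu{a-a^\circ}\le2\varepsilon+2nq\,\xi\,\ind\{\xi>\varepsilon/2\}.
\]
\end{lemma}

\begin{proof}
Let $J^\circ$ be the exit of $a^\circ$ and put $J=\min\{J^\circ,J^*\}$. In its blocks up to $J$, the action $a^\circ$ consists of measured strands. Keep the blocks after $J$, and replace each block $j<J$ by the pure block with label $k_j$. For block $J$ there are three cases.
\begin{enumerate}
\item[(a)] If $J^\circ=J^*$, change nothing more.
\item[(b)] If $J^\circ<J^*$, the block is not pure, so it has a strand whose label differs from $k_J$. Keep one such strand and relabel all others to $k_J$. Then exchange this single deviation for the one defining $\F_J$.
\item[(c)] If $J^\circ>J^*$, the block is pure but not clear. Hence some single replacement increases $\hat c$ by at most $\varepsilon$, and we make it.
\end{enumerate}
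The result lies in $\F_J$. The total change in $\hat c$ is at most $\varepsilon$, so the true change is at most $\varepsilon+2nq\xi$. Now suppose $\xi\le\varepsilon/2$. Then every relabeling to $k_j$ in a clear block lowers the true loss. The final exchange in (b) costs at most $4\xi$, and the replacement in (c) costs at most $\varepsilon+2\xi$. Both are at most $2\varepsilon$.
\end{proof}

Let $\Gamma$ be the smallest gap in $\bigcup_J\F_J$. Lemma~\ref{lem:cand}, \eqref{eq:C} and \eqref{eq:xi} give $\E\Gamma=O(\varepsilon)$.

\paragraph{Step 3: Racing the Exits}
Let $w(J)$ be the optimal mean loss in $\F_J$, except that for $J<J^*$ the term $c(\sigma_J)$ is replaced by the known number $\hat c(\sigma_J)$. This alters the value by at most $\xi$.

To \emph{run} $J$ for $t$ rounds, play the fixed part of $\F_J$ and use the solver of Lemma~\ref{lem:solver} in every unrestricted tree. If $J=J^*\le n$, also use the policy of Lemma~\ref{lem:osmd} on the near-pure choices for block $J$. That problem has action size $qs$ and dimension $Kqs$, and $qs\sqrt K=m$. Hence the regret of a run relative to the best action of $\F_J$ is $\tO(g^{3/2}m\sqrt t)$.

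To probe a set $E'$ of exits, run $\min E'$ and then $\max E'$ for $t$ rounds each. Up to a known constant, every $w(J)$ with $J\in E'$ is a sum of some of the following quantities.
\begin{itemize}
\item Optimal values of trees in blocks after $\min E'$. The first run estimates these with total expected error $\tO(m/\sqrt t)$.
\item Means of fixed strands played in the second run. Their empirical means have total expected error at most $m/\sqrt t$.
\item The optimal near-pure value of block $J^*$, if $J^*\in E'$ and $J^*\le n$. The second run estimates it with expected error $O(m/\sqrt t)$.
\end{itemize}
Thus we have a probe with $W=\tO(m)$. We run the race through all phases with $t_p\le T$, which lasts at least $T$ rounds. By Lemma~\ref{lem:race} and \eqref{eq:sum}, its regret is at most
\[
\sum_{p:\,t_p\le T}R_p\Big(\tO(g^{3/2}m\sqrt{t_p})+2t_p\,\E\big[91W(t_p^{-1/2}+Z)+2\xi+\Gamma\big]\Big)=\tO(g^{3/2}m\sqrt T).
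\]
Adding the three steps proves Lemma~\ref{lem:sto}. \qed

\section{Proof of the Adversarial Lower Bound}\label{sec:lower}

This section proves Lemma~\ref{lem:adv}. Let $T_0=\lfloor T/n\rfloor$ and $\Delta=\frac1{10}\sqrt{K/T_0}$. Since $T\ge d$, we have $\Delta\le1/(qK)$. Draw independent uniform labels $k_1,\dots,k_n$. The game has $n$ stages of $T_0$ rounds, and any remaining rounds have zero losses. In stage $j$ the losses are as follows.
\begin{itemize}
\item In each block $i<j$, base-arms with label $k_i$ have loss $0$ and the others have loss $1$.
\item In block $j$, all base-arms with label $k$ share one Bernoulli loss with mean $\frac12-\Delta\ind\{k=k_j\}$. These losses are independent over labels and rounds.
\item In later blocks all losses are $0$.
\end{itemize}
The whole sequence is drawn before the game. The comparator is pure with labels $k_1,\dots,k_n$. Given the labels, it has the smallest mean loss in every block and every round.

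Fix a stage $j$ and condition on $k_1,\dots,k_{j-1}$. A round \emph{deviates} if the action differs from the comparator in a block before $j$. The first such block is pure or near-pure, so it contains a whole wrong strand. A deviating round therefore has mean regret at least $s$. In any other round, block $j$ is pure or near-pure and uses at most two labels. If it does not use $k_j$, the mean regret is $\Delta qs$.

Let $N$ count the deviating rounds of the stage, and let $N_k$ count the other rounds that use label $k$ in block $j$. Then $\sum_kN_k\le2T_0$. Define
\[
\mathcal B_k=\{N\le T_0/K,\ N_k\ge T_0/2\}.
\]
Outside $\mathcal B_{k_j}$, the mean regrets of the stage sum to at least
\[
\min\big\{sT_0/K,\ \Delta qs\,(T_0/2-T_0/K)\big\}\ge\Delta qsT_0/4 .
\]

Let $\sP_k$ be the law given $k_j=k$. Let $\sP_0$ be the law when all Bernoulli means of the stage equal $1/2$. Stop the history just before the feedback of the first round that makes the number of deviations exceed $T_0/K$. The stopped history determines $\mathcal B_k$ and contains at most $T_0/K+N_k$ Bernoulli observations of label $k$ from this stage. Its Kullback--Leibler divergence from $\sP_0$ to $\sP_k$ is thus at most $4\Delta^2(T_0/K+\E_0N_k)$. At most four of the events $\mathcal B_k$ can hold together. Pinsker's and Jensen's inequalities now give, for $K\ge16$,
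\[
\frac1K\sum_k\sP_k(\mathcal B_k)\le\frac4K+\sqrt{\frac{6\Delta^2T_0}K}\le\frac12 .
\]
Each stage therefore contributes at least $\Delta qsT_0/8$. Using $T_0\ge T/(2n)$ and $n=\sqrt K$, we obtain
\[
\Ro(\A_{g,h})\ge\frac{m\Delta T_0}8=\frac{m\sqrt{KT_0}}{80}\ge\frac{K^{1/4}m\sqrt T}{120}.
\]
This proves Lemma~\ref{lem:adv}. \qed

\section{Analysis on Selection Trees}\label{sec:trees}

This section proves Lemma~\ref{lem:solver}. The empirical mean gives a $(1,1)$-solver for $\N_0$, so only the inductive step is needed. Let $T$ denote the budget and put $\tau=T/g^2$. Let $v_i$ be the normalized optimal value of child $i$. Then $Bv$ is the sum of the $B$ smallest $v_i$. We add regrets and errors over the $B$ selected children and divide by $B$ at the end.

Put $R=\lceil\log_2d\rceil$. If $T<2R$, arbitrary play with output $0$ meets both requirements. We therefore assume $T\ge2R$.

\subsection{Accepting and Rejecting Children}

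Each child is accepted, rejected or active, and initially all are active. Let $N$ be the number of active children, and let $b$ be $B$ minus the number of accepted ones. A selection of $B$ children is \emph{consistent} if it consists of the accepted children and $b$ active ones.

Phase $p$ is executed if $\lceil N/b\rceil t_p\le\tau$. Otherwise the phases end. In phase $p$, cover the active children by $\lceil N/b\rceil$ batches of $b$ active children. Play each batch, together with the accepted children, for $R_pt_p$ rounds. Each child in the batch runs its solver $R_p$ times with budget $t_p$. Each accepted child runs its solver once, for the whole length $L_p$ of the phase.

Let $\hat v_i$ be the median estimate of active child $i$ in its first batch. Let $\theta$ be the $b$-th smallest of these estimates, and use the confidence radius $e_p=16\eta/\sqrt{t_p}$. Accept $i$ if $\hat v_i<\theta-2e_p$, and reject it if $\hat v_i>\theta+2e_p$. This rule preserves $1\le b\le N$. By Lemma~\ref{lem:median}, the phase fails with probability at most $gB\,2^{-R_p}\le t_p/T$. Hence $\E Z\le4/\sqrt T$.

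In a successful phase, $\theta$ is within $e_p$ of the $b$-th smallest true active value. The newly accepted children lie strictly below that value, and the newly rejected ones lie strictly above it. The values of the remaining active children lie in an interval of length $6e_p$.

Let $D$ be the range of the active values. Let $G_{\max}$ and $G_{\min}$ be the largest and smallest values of $\sum_iv_i-Bv$ over consistent selections. Before any failure we have $G_{\min}=0$ and $G_{\max}\le bD$. Moreover, $D$ and $G_{\max}$ never increase. Therefore, after phases $0,\dots,p-1$,
\begin{equation}\label{eq:state}
D=O(\eta)\big(t_p^{-1/2}+Z\big),\quad
G_{\max}=O(\eta)\big(b\,t_p^{-1/2}+BZ\big),\quad
G_{\min}=O(\eta BZ).
\end{equation}

Put $\lambda_p=\min\{\tau,gBt_p\}$. Splitting the sum at $t_p=\tau/(gB)$ and using \eqref{eq:sum}, we get
\[
\sum_{p:\,t_p\le\tau}R_p\lambda_p^\gamma=\tO(\tau^\gamma),\qquad\gamma\in\{1/2,1\}.
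\]
An executed phase satisfies $L_p\le R_p\lambda_p$. Thus the phases take $\tO(\tau)\le T/2$ rounds when $g$ is large. An executed phase also satisfies $Nt_p\le B\lambda_p$, and so $N\sqrt{t_p}\le B\sqrt{g\lambda_p}$.

The regret of phase $p$ has three sources. The runs of active children contribute at most $2NR_p\rho\sqrt{t_p}$. The accepted children contribute at most $B\rho\sqrt{L_p}$. The choice of children contributes at most
\[
L_pG_{\max}=O(\eta)\big(NR_p\sqrt{t_p}+BZL_p\big).
\]
The expected total over all phases is
\begin{equation}\label{eq:phases}
\tO\big((\rho+\eta)B\sqrt{g\tau}\big)+O\big(\eta B\sqrt T\big)=\tO\big((\rho+\eta)B\sqrt T\big).
\end{equation}

\subsection{The Remaining Rounds}

When the phases end we have $t_p>\tau b/(2N)$. By \eqref{eq:state},
\begin{equation}\label{eq:final}
D=O(\eta)\Big(\sqrt{\tfrac N{b\tau}}+Z\Big),\qquad
G_{\max}=O(\eta B)\Big(\tfrac{g^{3/2}}{\sqrt T}+Z\Big).
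\end{equation}
Draw a uniformly random set $U$ of $b$ active children, and play it with the accepted children in all remaining rounds. Each of these $B$ children runs its solver $R$ times with nearly equal budgets, each at least $T/(4R)$. The regret of these rounds is at most
\[
B\rho\sqrt{RT}+T\,\E G_{\max}=\tO\big((\rho+g^{3/2}\eta)B\sqrt T\big).
\]
Together with \eqref{eq:phases}, this gives the required regret bound.

\subsection{Estimating the Value}

Let $\tilde v_i$ be the median of the last $R$ estimates of child $i$. Lemma~\ref{lem:median}, a union bound and integration of the tail give
\begin{equation}\label{eq:max}
\E\max_i|\tilde v_i-v_i|=O\big(\eta\sqrt{R/T}\big).
\end{equation}
Put $u=b/N$. For a distribution function $F$, define $Q(F)=u^{-1}\int_0^uF^{-1}(z)\,dz$. Let $F$, $F_U$ and $\tilde F_U$ be the empirical distribution functions of the active values, of $(v_i)_{i\in U}$ and of $(\tilde v_i)_{i\in U}$, respectively. Then $bQ(F)$ is the sum of the $b$ smallest active values. The solver returns
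\[
\hat v=\frac1B\Big(\sum_{i\text{ accepted}}\tilde v_i+b\,Q(\tilde F_U)\Big).
\]
Order statistics are $1$-Lipschitz in the maximum norm, so
\begin{equation}\label{eq:err}
B|\hat v-v|\le B\max_i|\tilde v_i-v_i|+b\,|Q(F_U)-Q(F)|+G_{\min}.
\end{equation}
It remains to bound the middle term. If the active values lie in $[x_0,x_0+D]$, then
\[
Q(F)=x_0+D-\int_{x_0}^{x_0+D}\min\{F(x)/u,1\}\,dx,
\]
and the same formula holds for $F_U$. For $y,z\ge0$ we have
\[
\big|\min\{y/u,1\}-\min\{z/u,1\}\big|\le\frac{|y-z|}{\max\{u,z\}}.
\]
Sampling without replacement gives $\E_U|F_U(x)-F(x)|\le\sqrt{F(x)/b}$. The two integrands therefore differ by at most $\min\{1,1/\sqrt{ub}\}$ in expectation. By \eqref{eq:final},
\[
b\,\E_U|Q(F_U)-Q(F)|\le D\min\{b,\sqrt N\}=O(\eta)\Big(\frac{N^{3/4}}{\sqrt\tau}+BZ\Big),
\]
where we used $\min\{b,\sqrt N\}\le b^{1/2}N^{1/4}$. Since $N\le g^8$, we have $N^{3/4}/\sqrt\tau\le g^7/\sqrt T=B/\sqrt T$. Substituting this bound, \eqref{eq:state} and \eqref{eq:max} into \eqref{eq:err} gives $\E|\hat v-v|=\tO(\eta/\sqrt T)$. This proves Lemma~\ref{lem:solver}. \qed

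\section{Proof of Theorem~\ref{thm:extreme}}\label{sec:extreme}

In this construction, the learner can compare $K$ options by watching a small fixed sample of base-arms from each. The adversary keeps forcing that sample to move. All symbols in this section are local to it.

\subsection{The Action Set}

Let
\[
L=2\lceil6\log_2T\rceil,\qquad P=KL,\qquad M=K^2P,\qquad w=KT .
\]
Choose a prime $\pi\in[Mw,2Mw]$ and distinct points $x_{c,u}\in\mathbb F_\pi$ for $c\in[M]$ and $u\in[w]$. Put $r=\pi w$.

There are $M$ \emph{copies}, each with $K$ \emph{groups}. A group has $r$ \emph{switches} indexed by $[w]\times\mathbb F_\pi$, and a switch is a pair of base-arms. In addition, for each $j\in[P]$ there are two \emph{bundles} of $K^2r$ base-arms, numbered $0$ and $1$.

An action chooses a \emph{tag} $\omega\in\{0,1\}^P$ and a \emph{seed} $(\alpha_0,\alpha_1)\in\mathbb F_\pi^2$. These define the polynomial
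\[
f(x)=\alpha_0+\alpha_1x+\sum_{j=1}^P\omega_jx^{j+1}.
\]
The action also chooses one group in each copy. It contains
\begin{itemize}
\item bundle $\omega_j$ for each $j\in[P]$;
\item both base-arms of the \emph{watched} switches $(u,f(x_{c,u}))$, $u\in[w]$, in every group of every copy $c$;
\item one freely chosen base-arm of each other switch of the chosen groups.
\end{itemize}
Thus $m=2Mr+(2K-1)Mw\in[2Mr,3Mr]$ and $d=2(K+1)Mr\le8K^9L^2T^2\le T^5$.

For group $k$ of copy $c$, let $V_{c,k}$ be the sum over its switches of the smaller of the two mean losses.

\subsection{Stochastic Setting}

Use periods of lengths $1,1,2,2,4,4,\dots$, and keep the tag, the seed and the chosen groups fixed within a period.

Each tag bit runs two-armed elimination. While undecided, it takes the values $0$ and $1$ in the two periods of length $t$. It is fixed to the empirically better value once the two average losses, divided by $K^2r$, differ by more than $2\sqrt{\ln T/t}$. By Hoeffding's inequality, with probability $1-O(1/T)$ the bit is never fixed wrongly, and it stays undecided after these periods only if its normalized gap is at most $4\sqrt{\ln T/t}$. The bundles therefore contribute regret $O(PK^2r\sqrt{T\log T})$.

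Each period uses a fresh uniform seed. Each unwatched switch of a chosen group runs a fresh two-armed policy with regret $O(\sqrt t)$, as in Lemma~\ref{lem:osmd}. At the end of the period, estimate $V_{c,k}/r$ by averaging the smaller empirical mean over the $w$ watched switches of the group. In the next period, each copy chooses its group with the smallest estimate.

Given the tag, the values $f(x_{c,u})$ are uniform and pairwise independent. With true means in place of empirical ones, the estimate would be unbiased with variance at most $1/w$. Hence the largest error among the $K$ groups of a copy has expectation at most
\[
\sqrt{K/w}+O\big(\sqrt{\log d/t}\big)=O\big(\sqrt{\log T/t}\big).
\]
The mean loss of any action is at least $\sum_c\min_kV_{c,k}$ plus that of the best tag. Our watched switches add at most $2KwMT\le2Mr$ over the whole game. Summing over the periods gives regret $O(Mr\sqrt{T\log T})$, as claimed.

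\subsection{Adversarial Setting}

Let $H=\lceil200T/K\rceil\le T/2$ and $\Delta=H^{-1/2}$. Take $\nu_0$, $\nu_1$ and $\delta=\Omega(1/L)$ from Lemma~\ref{lem:moment}. In each copy, independently \emph{plant} a uniformly random group. Each switch independently draws a parameter $\theta$, from $\nu_1$ if its group is planted and from $\nu_0$ otherwise. In every round its two losses are $X$ and $1-X$, where $X$ is a fresh Bernoulli variable with mean $(1+\Delta\theta)/2$.

Draw $\omega^*\in\{0,1\}^P$ uniformly, and divide the game into $P$ stages of at most $2T/P$ rounds. In stage $j$, bundle $1-\omega_i^*$ of each bit $i\le j$ has loss $1$ on every base-arm. All other bundles have loss $0$. A round in stage $j$ is \emph{compliant} if its tag agrees with $\omega^*$ on the first $j$ bits.

Compare the learner with the action that has tag $\omega^*$, seed zero, and the best groups and base-arms. Let $k_t(c)$ be the group chosen in copy $c$ in round $t$. The expected regret is at least $\E Y-MwT\ge\E Y-Mr$, where
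\[
Y=K^2r\cdot\#\{\text{noncompliant rounds}\}+\sum_{t,c}\big(V_{c,k_t(c)}-\min_kV_{c,k}\big)\ge0 .
\]
A group is \emph{opened} when one of its switches is observed for the $(H+1)$-th time. Groups opened in the same round are ordered by index. We claim that the following events hold together with probability at least $1/2$.
\begin{enumerate}
\item[(E1)] In every copy, each unplanted group has $V_{c,k}$ larger than that of the planted group by at least $\Delta r\delta/2$.
\item[(E2)] No tag played in a stage $j\le P-L$ agrees with $\omega^*$ on all of the bits $j+1,\dots,j+L$.
\item[(E3)] In at most $M/4$ copies, the planted group is among the first $\lfloor K/100\rfloor$ groups opened in that copy.
\end{enumerate}
A switch contributes $(1-\Delta|\theta|)/2$ to $V_{c,k}$. By Hoeffding's inequality, (E1) fails with probability at most $2MKe^{-r\delta^2/2}=o(1)$. Future bits of $\omega^*$ are independent of the history, so (E2) fails with probability at most $T2^{-L}$.

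For (E3), let each switch supply its observations from a tape. Replace the law of the first $H$ entries of every tape by the unplanted law, and keep the conditional law of the continuation. By Lemma~\ref{lem:moment}, this changes the joint law by at most $d\,2^{(1-L)/2}=o(1)$ in total variation.

In the modified experiment, we can generate both a planted and an unplanted continuation of every tape before choosing the planted groups. Fix a copy $c$, and consider the run in which all of its groups use unplanted continuations. This run is independent of the planted group of $c$, and it agrees with the actual run until that group is opened. So the planted group is among the first $\lfloor K/100\rfloor$ opened with probability at most $1/100$. By Markov's inequality, (E3) fails with probability at most $0.04+o(1)$. This proves the claim.

Assume now that all three events hold. If more than $H/8$ rounds are noncompliant, then $T\ge K^5$ gives
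\[
Y\ge25KrT\ge25Mr\sqrt{KT}/L .
\]
Suppose instead that at most $H/8$ rounds are noncompliant. Call $(c,u,z)$ \emph{heavy} if $f(x_{c,u})=z$ in more than $H/2$ rounds. At least $3H/8$ of those rounds are compliant. By (E2), compliant rounds at least $L$ stages apart have different tags. At most $4LT/P\le H/8$ rounds are fewer than $L$ stages from a given round. Each heavy triple is therefore shared by at least $(3H/8)(H/4)$ ordered pairs of rounds with different tags.

Distinct polynomials of degree at most $P+1$ agree at no more than $P+1$ points. Hence the number of heavy triples is at most
\[
\frac{32\,T^2(P+1)}{3H^2}\le\frac M{100}.
\]
In a copy with no heavy triple, a group is opened only if it is chosen in more than $H/2$ rounds. At most $2T/H\le K/100$ groups are opened there. By (E3), the planted group is never opened in at least $M/2$ copies.

Choosing a group reveals all of its switches. In these copies the planted group is therefore chosen at most $H\le T/2$ times. By (E1),
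\[
Y\ge\frac M2\cdot\frac T2\cdot\frac{\Delta r\delta}2=\Omega\big(Mr\sqrt{KT}/L\big).
\]
Combining the two cases gives $\E Y-Mr=\Omega(Mr\sqrt{KT}/L)$. Since $Mr\sqrt K=\Theta(\sqrt{md})$, the proof is complete. \qed

\section{Technical Lemmas}

\begin{lemma}\label{lem:median}
Let $Y_1,\dots,Y_R$ be independent random vectors with $\E\|Y_i-y\|_\infty\le\sigma$. For $x\ge1$, their coordinatewise median $\bar Y$ satisfies $\sP(\|\bar Y-y\|_\infty>x\sigma)\le(4/x)^{R/2}$. In particular, the bound is $2^{-R}$ for $x=16$.
\end{lemma}

\begin{proof}
The event requires $\|Y_i-y\|_\infty>x\sigma$ for at least $R/2$ indices. There are at most $2^R$ such index sets. By Markov's inequality and independence, each has probability at most $x^{-R/2}$.
\end{proof}

\begin{lemma}\label{lem:osmd}
For every action set with $d'$ base-arms and action size $m'$, and every budget $t$, some policy has pseudo-regret $O(\sqrt{m'd't})$. Under i.i.d.\ losses, its average incurred loss estimates the optimal mean loss with expected error $O(\sqrt{m'd'/t})$.
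\end{lemma}

\begin{proof}
The regret bound is that of online stochastic mirror descent \citep{audibert2014}. The estimation error equals the average gap of the played actions plus an average of martingale differences bounded by $m'$. The first term is nonnegative with mean $O(\sqrt{m'd'/t})$. The second has expected absolute value at most $m'/\sqrt t$.
\end{proof}

\begin{lemma}\label{lem:moment}
For every even $L\ge2$ there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ whose moments agree up to order $L$ and which satisfy
\[
\int|\theta|\,d\nu_1-\int|\theta|\,d\nu_0=2\delta,\qquad\delta=\Omega(1/L).
\]
Let $\mathbb Q_i$ be the law of $H$ conditionally independent Bernoulli variables with mean $(1+\Delta\theta)/2$, where $\theta\sim\nu_i$. If $H\Delta^2\le1$, then $\mathbb Q_0$ and $\mathbb Q_1$ are within $2^{(1-L)/2}$ in total variation.
\end{lemma}

\begin{proof}
The first statement is Lemma~1 of \citet{cai2011}. There $\delta$ is the error of the best uniform approximation of $|\theta|$ by polynomials of degree $L$, which is $\Theta(1/L)$ by Bernstein's theorem.

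For the second, encode the observations as $y\in\{-1,1\}^H$. The density of $\mathbb Q_i$ with respect to the uniform law is
\[
\sum_{S\subset[H]}\Delta^{|S|}\,\E_{\nu_i}\big[\theta^{|S|}\big]\prod_{j\in S}y_j .
\]
By orthogonality, the squared $L^2$ distance between the two densities is at most
\[
4\sum_{i>L}\binom Hi\Delta^{2i}\le4\sum_{i>L}\frac1{i!}\le2^{3-L}.
\]
The total variation distance is at most half of the $L^2$ distance.
\end{proof}

\end{document}
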